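\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title[From graph mean shift to dry friction]{Clustering dynamics at the edge of the data: from graph mean shift to dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

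\begin{document}

\begin{abstract}
In this work we determine what the upwind mean shift dynamics on a proximity graph does when it is driven into the boundary of the data. Although the dynamics is a discrete Wasserstein gradient flow, its large sample limit is not the projected gradient flow. Mass slides along the boundary more slowly, according to a nonlinear friction law that we identify and that persists however dense the graph is. For logarithmic degrees the limit also has static friction: the motion stops once the gradient enters a cone around the normal, whose opening we compute. As an application we show that, with $n$ points in dimension $m\ge2$, the bandwidth needed to reach a mode on the boundary is of order $n^{-1/(m+1)}$, even if the density is known exactly. Below this scale we find the stopping angle to leading order, and show that in the plane the cluster is split.
\end{abstract}

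\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In this work we study the boundary behavior of \emph{graph mean shift}, the version of the mean shift algorithm \cite{FH} introduced by Craig, Garc\'ia Trillos and Slep\v{c}ev in \cite{CGS}. This dynamics moves mass uphill along the edges of a data graph, so it cannot leave the data even when the driving force points outward. That is one of its attractions: in \cite[Figure 2]{CGS} it keeps apart two strips which classical mean shift merges. It is natural to expect that, in the large sample limit, the constraint simply removes the normal component of the force. We ask whether this is true, and find that it is not. The boundary acts as a wall with dry friction.

Our answer has three parts. To describe them, let $\rho$ be the data density on a domain in $\R^m$, let $n$ be the sample size, and let $\eps$ be the bandwidth of the graph. Write $\deg=\omega_m\rho\,n\eps^m$ for the local degree, where $\omega_m$ is the volume of the unit ball. Let $v$ be the driving field, $v_T$ its tangential part on the boundary, and $\theta$ its angle with the outer normal.

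First, mass that is pressed against the boundary slides according to
\[
\dot x=\gamma(\theta)\,v_T,\qquad 0<\gamma(\theta)<1,
\]
where $\gamma$ is determined by a one-dimensional Markov chain and is of order $\theta$ for small angles. Second, when $\deg$ is of order $\log(1/\eps)$, the sliding stops forever when $\theta$ falls to the \emph{angle of repose}
\[
2\pi\,\frac{\log(1/\eps)}{\deg}.
\]
These two statements form Theorem \ref{thm:limit}. Third, for larger degrees the angle of repose tends to zero, but it still decides the outcome of the clustering. Theorem \ref{thm:modes} shows that a mode on the boundary gives rise to a single cluster center if $n\eps^{m+1}\to\infty$. If instead $n\eps^{m+1}\to0$, the dynamics stops a diverging number of hops away from the mode, at the angle
\[
(2\pi+o(1))\,\frac{\log\big(1/(n\eps^{m+1})\big)}{\deg}.
\]

We devote the remainder of the introduction to the setting and to earlier work.

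\subsection{Mean shift on proximity graphs}

Let $m\ge2$ and let $\M\subset\R^m$ be the closure of a bounded open set with $C^3$ boundary and outer unit normal $\nu$. Let $\rho\in C^2(\M)$ be a positive probability density and $B\in C^3(\M)$ a potential. The data set $\X$ is a Poisson process of intensity $n\rho$. The kernel $\eta$ is continuous on $[0,1]$, positive on $[0,1)$, zero on $(1,\infty)$, and normalized by $\frac1{2m}\int_{\R^m}|z|^2\eta(|z|)\,dz=1$. We put $N=n\eps^m$ and assume throughout that, as $n\to\infty$,
\begin{equation}\label{eq:regime}
\eps\to0,\qquad \frac{N}{\log(1/\eps)}\to\lambda\in(0,\infty],\qquad \lambda\,\omega_m\min\rho>2 .
\end{equation}
The last condition only serves to prevent the dynamics from stopping in the interior.

Following \cite[Sections 2.2.1 and 4.1]{CGS}, graph mean shift is the continuous time Markov chain $X_t$ with jump rates
\begin{equation}\label{eq:Q}
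Q(x,y)=\frac1{N\eps^2}\,\big(B(y)-B(x)\big)_+\,\eta\Big(\frac{|x-y|}\eps\Big),\qquad y\in\X .
\end{equation}
We start it at a fixed point $x_0\in\M$, which is added to the graph. Let $q(x)=\sum_yQ(x,y)$, and call $x$ \emph{absorbing} if $q(x)=0$. Since $B$ increases at every jump, the chain visits finitely many distinct vertices $Z_0=x_0,Z_1,\dots$ and ends at an absorbing vertex $X_\infty$, the cluster center assigned to $x_0$.

By the normalization of $\eta$, we have $\int(w\cdot z)_+\,z\,\eta(|z|)\,dz=w$ for all $w\in\R^m$. Away from the boundary the mean velocity of the chain is therefore close to
\[
v:=\rho\,\nabla B .
\]
The choice $B=-1/\rho$ gives the mean shift field $v=\nabla\log\rho$.

Probabilities refer to both the sample and the chain, and ``w.h.p.'' means with probability tending to one. Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

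\subsection{Dynamics on domains with boundary}

On $\partial\M$ we set $v_T=v-(v\cdot\nu)\nu$, and where $v\neq0$ we let $\theta\in[0,\pi]$ be the angle between $v$ and $\nu$. At points close to $\partial\M$, both $\nu$ and $\theta$ are evaluated at the nearest boundary point. The force points outward on
\[
\Gamma:=\{x\in\partial\M:\ v\cdot\nu>0\}.
\]
The usual model for constrained ascent is the projected flow
\begin{equation}\label{eq:proj}
\dot x=v_T(x)\ \text{ on }\Gamma,\qquad \dot x=v(x)\ \text{ elsewhere.}
\end{equation}
This is how mean shift on a manifold with boundary is defined in \cite[(1.3)]{CGS}, and it is how particles move in Wasserstein gradient flows on domains \cite{CSW}. The formal continuum limit in \cite{CGS} is derived in the absence of a boundary. The authors point out that a boundary would require changes to the computation, and they observe numerically that a rough boundary can trap mass \cite[Figure 3]{CGS}.

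The closest rigorous results we know of concern situations in which $\Gamma$ plays no role. The gradient flow structure behind \eqref{eq:Q} is due to Esposito, Patacchini, Schlichting and Slep\v{c}ev \cite{EPSS}. Esposito, Heinze and Schlichting \cite{EHS} prove that such flows converge to Wasserstein gradient flows as $\eps\to0$, for vertex densities that are bounded below on the whole space. Our results show that the analogous conclusion fails on a domain. Arias-Castro, Coda and Qiao \cite{ACQ} prove consistency of a related hill-climbing method for densities that are $C^2$ on the whole space, whose modes are thus interior. In another direction, paths generated by local rules on Poisson points are studied in \cite{Bor}, and sharp radii for the absence of dead ends in greedy routing on convex domains are found in \cite{Wan}. The role of empty regions in our analysis is familiar from that literature.

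\subsection{Outline}

In section \ref{sec:friction} we derive the friction law and define the limiting flow. Section \ref{sec:tools} contains two estimates on the parts of the sample that an uphill chain encounters. We prove the continuum limit in section \ref{sec:limit}. In section \ref{sec:modes} we turn to boundary modes and clustering, and in section \ref{sec:example} we work out an example.

\section{Mean shift dynamics with friction}\label{sec:friction}

\subsection{The depth process}

Magnify a neighborhood of a boundary point by $1/\eps$, and choose axes with $e_m=-\nu$ and $v=|v|(\sin\theta\,e_1-\cos\theta\,e_m)$. For a very dense sample, jumps by $z$ occur at a rate proportional to
\[
k_\theta(z):=(z_1\sin\theta-z_m\cos\theta)_+\,\eta(|z|),
\]
unless they would leave the half-space. The rescaled distance $s\ge0$ to the boundary then has generator
\[
L_\theta f(s):=\int_{z_m\ge-s}\big(f(s+z_m)-f(s)\big)\,k_\theta(z)\,dz .
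\]
The mean velocity at depth $s$ is $(\sin\theta-F_\theta(s))e_1+(G_\theta(s)-\cos\theta)e_m$, where
\[
F_\theta(s):=\int_{z_m<-s}z_1\,k_\theta(z)\,dz,\qquad G_\theta(s):=\int_{z_m<-s}|z_m|\,k_\theta(z)\,dz .
\]
Both functions vanish for $s\ge1$. One can think of $G_\theta$ as the normal reaction of the wall. The term $F_\theta$ is a friction force, which arises because a forbidden jump loses its tangential component together with its normal one.

\begin{proposition}\label{prop:friction}
For $\theta\in(0,\pi/2)$ the generator $L_\theta$ has a unique invariant probability measure $p_\theta$. It charges every interval $[0,a)$, and $p_\theta(G_\theta)=\cos\theta$. Define
\begin{equation}\label{eq:mu}
\mu(\theta):=\frac{p_\theta(F_\theta)}{p_\theta(G_\theta)},\qquad \gamma(\theta):=1-\mu(\theta)\cot\theta .
\end{equation}
\begin{enumerate}
\item[(i)] We have $\theta/\pi\le\gamma(\theta)<1$ and $\gamma(\theta)\le C\theta$.
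\item[(ii)] The friction coefficient $\mu$ extends to a locally Lipschitz function on $(0,\pi/2]$, and $\mu(\pi/2)=1$ for every kernel and dimension.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\theta_0>0$ and consider $\theta\in[\theta_0,\pi/2)$. Let $g_\theta$ be the density of the $z_m$-marginal of $k_\theta$. There are $r,c>0$, depending on $\theta_0$, such that $g_\theta\ge c$ on $[-2r,2r]$. Put $\bar\eta=\int\eta(|z|)\,dz$ and consider the discrete time chain with kernel $I+L_\theta/\bar\eta$. For some $J$ and $c$ depending on $\theta_0$, it has the following property.
\begin{itemize}
\item[(D)] From any point of an interval $[j,j+1]$, the law after $J$ steps, restricted to paths that stay in the interval, dominates $c$ times Lebesgue measure on it.
\end{itemize}
Above $1$ the chain is a random walk with steps in $[-1,1]$ and negative mean, so it returns to $[0,1]$ in finite expected time. Together with (D), this gives positive Harris recurrence, and hence the existence and uniqueness of $p_\theta$. On $[0,1]$, $p_\theta$ dominates a multiple of Lebesgue measure. Testing invariance with $\min(s,j)$ and letting $j\to\infty$ gives $p_\theta(G_\theta)=\cos\theta$.

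\emph{Proof of (i).} The constants in this part do not depend on $\theta_0$. By \eqref{eq:mu}, $\gamma(\theta)\sin\theta=\sin\theta-p_\theta(F_\theta)$. Pairing $z_1$ with $-z_1$ shows that $F_\theta$ is nonincreasing, positive on $[0,1)$, and Lipschitz with constant $C\sin\theta$. In particular $\gamma<1$. Since $\int(z_1^2+z_m^2)\eta(|z|)\,dz=4$, polar coordinates in the $(z_1,z_m)$-plane give
\[
\sin\theta-F_\theta(0)=\frac2\pi\int_0^\theta\sin(\theta-\varphi)\cos\varphi\,d\varphi=\frac\theta\pi\sin\theta .
\]
Therefore
\[
\frac\theta\pi\le\gamma(\theta)\le\frac\theta\pi+C\int\min(s,1)\,dp_\theta(s).
\]
For $\theta\le\pi/4$ we have $\int_{z_m>0}z_mk_\theta\le C\theta^3$, and $g_\theta(-u)\ge cu$ for $0<u<1/2$. Hence
\[
G_\theta(s)-\cos\theta=\int_{z_m\ge-s}z_mk_\theta(z)\,dz\le C\theta^3-c\min(s,1)^3 .
\]
The left side has mean zero under $p_\theta$. Jensen's inequality gives $\int\min(s,1)\,dp_\theta\le C\theta$, which proves (i).

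\emph{Proof of (ii).} Constants now depend on $\theta_0$. Take $f(s)=(b-s)_+$ with $b>0$. By convexity, $f(s+u)-f(s)+u\one_{s<b}$ is nonnegative, and for $s<b$ it equals $(s+u-b)_+$. Thus $L_\theta f\ge-G_\theta+c\,\one_{[b-r,b)}$. Integrating against $p_\theta$ and varying $b$, we obtain
\begin{equation}\label{eq:mass}
p_\theta([j,j+1])\le C\cos\theta\qquad\text{for all }j\ge0 .
\end{equation}
In particular $\mu(\theta)\le C$.

The function $h=F_\theta-\mu(\theta)G_\theta$ is bounded, is supported in $[0,1]$, and has mean zero under $p_\theta$. Let $\tilde P$ be the kernel of the chain observed at its visits to $[0,1]$. Its invariant law is proportional to the restriction of $p_\theta$, and by (D) it satisfies Doeblin's condition uniformly in $\theta$. So $(\tilde P-I)\chi=h/\bar\eta$ has a solution on $[0,1]$ with $|\chi|\le C$. For $s>1$, let $\chi(s)$ be the expected value of $\chi$ at the first entrance into $[0,1]$ from $s$. Then $L_\theta\chi=h$ on $[0,\infty)$.

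Let $o_j$ be the oscillation of $\chi$ on $[j,\infty)$, for $j\ge1$. By optional stopping, it equals the oscillation on $[j,j+1]$. Start the chain in $[j+1,j+2]$ and stop it after $J$ steps or on leaving this interval. The stopped position lies in $[j,\infty)$, so (D) gives $o_{j+1}\le(1-c)o_j$. Since $|k_\theta-k_{\theta'}|\le|\theta-\theta'|\eta$, we conclude that
\begin{equation}\label{eq:corr}
\big|F_{\theta'}(s)-\mu(\theta)G_{\theta'}(s)-L_{\theta'}\chi(s)\big|\le C|\theta-\theta'|\,e^{-cs},\qquad \theta'\in[\theta_0,\pi/2].
\end{equation}
For $\theta'<\pi/2$, we integrate against $p_{\theta'}/\cos\theta'$ and use \eqref{eq:mass} to get $|\mu(\theta')-\mu(\theta)|\le C|\theta-\theta'|$.

For $\theta'=\pi/2$ the density $g_{\pi/2}$ is even. Thus $\int_0^\infty L_{\pi/2}\chi\,ds=0$, because it is an absolutely convergent integral of an antisymmetric function of two variables. Integrating \eqref{eq:corr} in $s$ and letting $\theta\to\pi/2$ gives
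\[
\mu(\pi/2)=\frac{\int_0^\infty F_{\pi/2}\,ds}{\int_0^\infty G_{\pi/2}\,ds}
=\frac{\int(z_1)_+^2\,(z_m)_-\,\eta(|z|)\,dz}{\int(z_1)_+\,(z_m)_-^2\,\eta(|z|)\,dz}=1,
\]
by the symmetry that exchanges $z_1$ and $-z_m$.
\end{proof}

\subsection{The sliding flow}

\begin{definition}
Set $\gamma(0)=0$ and
\begin{equation}\label{eq:V}
V(x):=\begin{cases}\gamma(\theta(x))\,v_T(x),& x\in\Gamma,\\ v(x),& x\in\M\setminus\Gamma.\end{cases}
\end{equation}
A \emph{sliding trajectory} is a Lipschitz curve in $\M$ with $\dot x=V(x)$ for almost every time.
\end{definition}

The critical set $\Cr=\{V=0\}$ is closed. It consists of the zeros of $v$ and the boundary points with $\theta=0$.

\begin{lemma}\label{lem:ode}
From every $x_0\in\M\setminus\Cr$ there starts a unique sliding trajectory, defined until it meets $\Cr$.
\end{lemma}

\begin{proof}
The statement is local. Near a point that is interior or has $v\cdot\nu<0$, we have $V=v$. Near any other point outside $\Cr$ we can write
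\[
V=v-\alpha e,\qquad \alpha=(v\cdot\nu)\one_\Gamma\ge0,\qquad e=\nu+\mu\big(\min(\theta,\pi/2)\big)\frac{v_T}{|v_T|}.
\]
We extend $e$ to be constant along normals. It is Lipschitz by Proposition \ref{prop:friction}, and $e\cdot\nu=1$.

Consider the field equal to $v$ in $\M$ and to $v-Ke$ outside, where $K>\sup|v|$. By Filippov's existence theorem \cite{Fil}, it has a local Lipschitz integral curve whose velocity on $\partial\M$ lies on the segment between the two one-sided values. This curve cannot leave $\M$. At almost every time spent on $\partial\M$ we have $\dot x\cdot\nu=0$, which forces $\dot x=V(x)$.

For uniqueness we use a device of Lions and Sznitman \cite{LS}. Let $Sw=w-(w\cdot\nu)(e-\nu)$ and $A=S^TS$. The matrix field $A$ is Lipschitz and positive definite, and $Ae=\nu$. For two trajectories $x$ and $y$,
\[
\frac d{dt}\langle A(x)(x-y),x-y\rangle\le C|x-y|^2+2\alpha(x)\,\nu(x)\cdot(y-x)+2\alpha(y)\,\nu(y)\cdot(x-y).
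\]
Since $\nu(x)\cdot(y-x)\le C|x-y|^2$ for $x\in\partial\M$ and $y\in\M$, Gr\"onwall's inequality concludes the proof.
\end{proof}

We call $x_0$ \emph{regular} if its trajectory $x(t)$ never meets $\Cr$.

\begin{remark}\label{rem:stay}
Near a point of $\Gamma$, the distance from a trajectory to $\partial\M$ decreases at a rate bounded below for as long as it is positive. So nearby trajectories land on $\Gamma$ and remain there for a positive time. Moreover $|V|\le|v|$ everywhere and $|V|\le|v_T|$ on $\Gamma$. It follows that $x_0\notin\Cr$ is regular unless its trajectory lands from the interior exactly at a point with $\theta=0$.
\end{remark}

\section{Uphill chains on random samples}\label{sec:tools}

For logarithmic degrees the rates \eqref{eq:Q} do not concentrate uniformly over the graph. What matters is which irregular regions the chain actually meets. The first lemma bounds their number.

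\begin{lemma}\label{lem:seen}
Let $U_i\subset\M$ be finitely many Borel sets, at most $K_0$ of which meet any closed ball of radius $\eps$. Let $A$ be a Borel set containing all points of $\M$ within distance $\eps$ of some $U_i$. Say that $U_i$ is \emph{seen} if it meets the closed $\eps$-ball around one of the first $K$ vertices that the chain visits in $A$. If the event $E_i$ depends only on $\X\cap U_i$ and $\Prob(E_i)\le p$, then
\[
\E\,\#\{i:\ U_i\text{ is seen and }E_i\text{ occurs}\}\le K_0Kp .
\]
\end{lemma}

\begin{proof}
Whether $U_i$ is seen is decided by the path up to the first vertex whose $\eps$-ball meets $U_i$. The transition probabilities used until then do not involve $\X\cap U_i$. So this event is independent of $E_i$. At most $K_0K$ sets are seen.
\end{proof}

The second lemma says that the chain cannot pass through many vertices that had a fair chance of being absorbing. Define
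\[
W(y):=\{z\in\M:\ |z-y|\le\eps,\ B(z)>B(y)\},\qquad H(y):=n\int_{W(y)}\rho\,dz ,
\]
so that a vertex placed at $y$ is absorbing with probability $e^{-H(y)}$. We will use the Mecke formula
\[
\E\sum_{y\in\X}f(y,\X\setminus\{y\})=n\int\E f(y,\X)\,\rho(y)\,dy,\qquad f\ge0,
\]
and later its analogue for tuples of distinct points; see \cite[Chapter 4]{LP}.

\begin{lemma}\label{lem:delete}
We have $\E\sum_{k\ge1}e^{-H(Z_k)}\le1$, where the sum runs over the visited vertices.
\end{lemma}

\begin{proof}
Let $h(y,\X)$ be the probability, given $\X$, that the chain on $\X\cup\{y\}$ visits $y$. A path leading to $y$ uses no vertex of $W(y)$, and deleting these vertices can only increase its transition probabilities. Hence $h(y,\X)\le h(y,\X\setminus W(y))$. Since $\X\cap W(y)$ and $\X\setminus W(y)$ are independent,
\[
e^{-H(y)}\,\E h(y,\X)\le\E\big[\one_{\X\cap W(y)=\emptyset}\,h(y,\X)\big].
\]
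Now integrate against $n\rho(y)\,dy$. By the Mecke formula, the left side becomes the expectation in the statement. The right side becomes the expected number of absorbing sample points that are visited, which is at most one.
\end{proof}

\section{Continuum limit of graph mean shift on domains with boundary}\label{sec:limit}

For a regular point $x_0$ with sliding trajectory $x(t)$, define the angle of repose and the sticking time by
\[
\theta_\lambda(x):=\frac{2\pi}{\lambda\,\omega_m\,\rho(x)},\qquad
t_*:=\inf\{t\ge0:\ x(t)\in\partial\M,\ \theta(x(t))\le\theta_\lambda(x(t))\}.
\]
If $\lambda=\infty$, then $\theta_\lambda=0$ and $t_*=\infty$.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:regime} and let $x_0$ be regular.
\begin{enumerate}
\item[(i)] For every $T<t_*$, $\ \sup_{t\le T}|X_t-x(t)|\to0$ in probability.
\item[(ii)] Suppose that $t_*<\infty$ and that the trajectory crosses the threshold at $t_*$, in the sense that $t_*=\inf\{t: x(t)\in\Gamma,\ \theta(x(t))<\theta_\lambda(x(t))\}$. Then
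\[
\sup_{t\ge0}\big|X_t-x(\min(t,t_*))\big|\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

The embedding map $\hat\Psi_{ms}$ of \cite{CGS} sends $x_0$ to the law of $X_T$ given $\X$. Under the hypotheses of the theorem, this law converges in probability to $\delta_{x(\min(T,t_*))}$ in the Wasserstein distance. Since $\gamma<1$, the limit differs from \eqref{eq:proj} as soon as the trajectory slides, no matter how slowly $\eps$ tends to zero.

\subsection{Sliding}

We first remove the delays caused by vertices with a very small jump rate. For a constant $c_1\in(0,1)$, let $Y_t$ be the process that visits the same vertices as $X_t$ and uses the same exponential clocks, but leaves each non-absorbing vertex $x$ at rate $\max(q(x),c_1/\eps)$.

Fix $T<\infty$ and a compact neighborhood $\K$ of $x([0,T])$ in $\M$ that is disjoint from $\Cr$. Let $\zeta$ be the minimum of $T$ and the first time at which $Y$ is absorbed or leaves $\K$. Write $s(x)=\dist(x,\partial\M)/\eps$.

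\begin{proposition}\label{prop:avg}
If $c_1$ is small enough, then $\sup_{t\le\zeta}|Y_t-x(t)|\to0$ in probability. Moreover, if $x(t)\in\Gamma$ on an interval $I\subset[0,T]$ and $f\in C_c([0,\infty))$, then
\begin{equation}\label{eq:occ}
\int_{I\cap[0,\zeta]}\big(f(s(Y_t))-p_{\theta(x(t))}(f)\big)\,dt\to0\quad\text{in probability.}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: good vertices.} Since $N\ge c\log(1/\eps)$, w.h.p.\ every ball of radius $2\eps$ contains at most $CN$ sample points. On this event all jump rates of $Y$ are at most $C/\eps$. So w.h.p.\ $Y$ visits at most $K=\lceil C/\eps\rceil$ vertices by time $T$.

Tile $\R^m$ by cubes of side $a\eps$, with $a=N^{-1/(2m+4)}$. Call a cube \emph{bad} if its number of sample points differs from the mean by more than $Na^{m+1}$. By Chernoff's bound this has probability at most $2e^{-c\sqrt N}$. Call a vertex \emph{good} if its closed $\eps$-ball meets no bad cube.

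By Lemma \ref{lem:seen} with $A=\M$, the expected number of bad cubes seen is at most $CNe^{-c\sqrt N}/\eps$. On the event above, each of them spoils at most $CN$ vertices, and no vertex is visited twice. Hence only $o(1/\eps)$ of the first $K$ vertices fail to be good, in probability. Given the sample and the path, the holding times of $Y$ at non-absorbing vertices have mean at most $\eps/c_1$. So the time spent before $\zeta$ at vertices that are not good tends to zero in probability.

At a good vertex $x$, a Riemann sum approximation and Taylor expansions of $B$, $\rho$ and $\partial\M$ give
\begin{equation}\label{eq:good}
\eps\sum_yQ(x,y)\,\phi\Big(\frac{y-x}\eps\Big)=\int_{z\cdot\nu(x)\le s(x)}\phi(z)\,(v(x)\cdot z)_+\,\eta(|z|)\,dz+o(1).
\end{equation}
The constraint in the integral is void if $s(x)\ge1$. The error is uniform in $x$ and over bounded equicontinuous families of $\phi$. Now $|v|$ is bounded below on $\K$, and $\theta$ is bounded below on $\K\cap\partial\M$. Taking $\phi=1$, we get $q\ge c/\eps$ at good vertices in $\K$. For small $c_1$, the process $Y$ thus has the rates $Q$ at these vertices.

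\emph{Step 2: passage to the limit.} We apply Dynkin's formula, given $\X$, to the functions $x\mapsto x$ and $x\mapsto\eps f(s(x))$, where $f\in C_c([0,\infty))$. Their jumps are $O(\eps)$ and occur at rate $O(1/\eps)$. So the drifts are bounded and the martingale parts have variance $O(\eps)$. It follows that the triple
\[
\big(Y_{\min(\cdot,\zeta)},\ \zeta,\ \one_{t<\zeta}\,dt\,\delta_{s(Y_t)}(ds)\big)
\]
is tight, where the last entry is a measure on the compact space $[0,T]\times[0,\infty]$. Let $(y,\bar\zeta,\one_{t<\bar\zeta}\,dt\,\sigma_t(ds))$ be a limit point. Then $y$ is Lipschitz, $y(0)=x_0$, and each $\sigma_t$ is a probability measure on $[0,\infty]$.

By Step 1 we may compute the drifts using \eqref{eq:good}, together with $s(x+\eps z)=s(x)-z\cdot\nu(x)+O(\eps)$ near $\partial\M$. The resulting integrals are continuous in $(x,s)$ for $x$ near $\partial\M$, and equal $v(x)$ and $0$, respectively, for large $s$. We can therefore pass to the limit, for a countable dense family of $f$. Almost surely, for almost every $t<\bar\zeta$, either $y(t)$ is interior and $\dot y=v(y)$, or $y(t)\in\partial\M$ and
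\begin{equation}\label{eq:limit}
\dot y=v-|v|\big(\sigma_t(G_\theta)\,\nu+\sigma_t(F_\theta)\,e_1\big),\qquad \sigma_t(L_\theta f)=0\quad\text{for all }f\in C_c([0,\infty)).
\end{equation}
Here $v$, $\nu$, $\theta$ and the axis $e_1$ of section \ref{sec:friction} are taken at $y(t)$, and the functions of $s$ are extended by zero at $\infty$.

\emph{Step 3: identification.} For almost every $t$ with $y(t)\in\partial\M$ we have $\dot y\cdot\nu=0$, that is, $\sigma_t(G_\theta)=\cos\theta$. This excludes $\theta>\pi/2$. If $\theta=\pi/2$, it gives $\sigma_t([0,1))=0$, and so $\dot y=v$. If $\theta<\pi/2$, the second equation in \eqref{eq:limit} shows that the restriction of $\sigma_t$ to $[0,\infty)$ is a multiple of $p_\theta$. The multiple is one because $p_\theta(G_\theta)=\cos\theta$, and then $\dot y=\gamma(\theta)v_T$.

Thus $y$ is a sliding trajectory on $[0,\bar\zeta]$, and it equals $x$ there by Lemma \ref{lem:ode}. Both assertions follow.
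\end{proof}

\begin{remark}
Averaging a boundary drift over an induced transversal chain is a classical idea for random walks in orthants \cite{FMM}. Step 2 follows the occupation measure method of Kurtz \cite{Kur} and Hunt and Kurtz \cite{HK}.
\end{remark}

\subsection{Sticking}

The angle of repose comes from the following fact. For $x\in\partial\M$, the set $(W(x)-x)/\eps$ is close to the wedge
\begin{equation}\label{eq:wedge}
\{z:\ |z|\le1,\ v\cdot z>0,\ \nu\cdot z\le0\},\qquad\text{whose volume is }\ \frac{\omega_m\theta}{2\pi}.
\end{equation}
So a vertex on the boundary is absorbing with probability $\eps^{\theta/\theta_\lambda+o(1)}$, while the chain makes about $1/\eps$ steps.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) Choose $\K$ so small that $\theta>\theta_\lambda$ on $\K\cap\partial\M$. Tile $\R^m$ by cubes of side $a\eps$, where $a$ is now a small constant. For each cube $D$ that meets $\K$, put
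\[
U_D=\{y\in\M:\ |y-x|\le(1-a)\eps\ \text{ and }\ B(y)\ge B(x)+a\eps\ \text{ for all }x\in D\cap\M\}.
\]
After rescaling, and up to a set of volume $Ca+o(1)$, the set $U_D$ contains a half ball if $D$ is at distance at least $\eps$ from $\partial\M$, and it contains the wedge \eqref{eq:wedge} otherwise. By \eqref{eq:regime} and compactness, we can choose $a,\delta>0$ so that the expected number $H_D$ of sample points in $U_D$ satisfies
\[
H_D\ge cN\qquad\text{and}\qquad H_D\ge(1+2\delta)\log(1/\eps).
\]
For $0<\kappa<1$, Chernoff's bound gives $\Prob(\#(\X\cap U_D)\le\kappa H_D)\le e^{-(1-\kappa+\kappa\log\kappa)H_D}$. This is at most $\eps^{1+\delta}$ when $\kappa$ is a small constant.

If one of the first $K=\lceil C/\eps\rceil$ vertices lies in $D$, then $U_D$ is seen. By Lemma \ref{lem:seen}, with probability $1-O(\eps^\delta)$ all these sets contain at least $\kappa cN$ sample points. Then $q\ge c/\eps$ at each of the first $K$ vertices that lies in $\K$. For small $c_1$ it follows that w.h.p.\ $X=Y$ up to time $\zeta$, and that $\zeta$ is not a time of absorption in $\K$. By Proposition \ref{prop:avg}, w.h.p.\ it is not a time of exit from $\K$ either. So $\zeta=T$, and (i) follows.

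(ii) Fix $\delta>0$. By Remark \ref{rem:stay} there is a compact interval $I\subset[t_*,t_*+\delta]$ of positive length on which $x(t)\in\Gamma$ and $\theta<\theta_\lambda$. We apply Proposition \ref{prop:avg} with $T=\max I$. Call $y$ \emph{shallow} if $\dist(y,x(I))\le a$ and $s(y)\le a$. By \eqref{eq:wedge}, there are $a,\kappa>0$ such that, for large $n$,
\[
H(y)\le(1-2\kappa)\log(1/\eps)\qquad\text{for all shallow }y .
\]
The measures $p_\theta$ charge $[0,a)$. So by \eqref{eq:occ}, on the event $\{\zeta=T\}$ and up to probability $o(1)$, the process $Y$ spends time at least $c$ at non-absorbing shallow vertices. The first $\lceil\eps^{-1+\kappa}\rceil$ such vertices account for an expected time $O(\eps^\kappa)$. Hence the chain visits more of them than that, and
\[
\sum_{k\ge1}e^{-H(Z_k)}\ge\eps^{-1+\kappa}\,\eps^{1-2\kappa}=\eps^{-\kappa}.
\]
Lemma \ref{lem:delete} and Markov's inequality now give $\Prob(\zeta=T)\to0$.

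Thus w.h.p.\ $Y$ is absorbed at a time $\zeta<t_*+\delta$, and it follows $x(\cdot)$ until then. By the proof of (i), if $c_1$ is small enough then w.h.p.\ $X=Y$ up to time $(t_*-\delta)_+$, with no absorption before that time. Every later position of $X$ is then of the form $Y_u$ with $(t_*-\delta)_+\le u\le\zeta$, so it lies within $C\delta+o(1)$ of $x(t_*)$. Letting $\delta\to0$ proves (ii).
\end{proof}

\begin{remark}[Estimated densities]
On bounded time intervals, Theorem \ref{thm:limit} also holds for the chain built from a sample dependent potential $\hat B$, provided that $\|\nabla\hat B-\nabla B\|_\infty/\eps\to0$ in probability. Indeed, when all degrees are at most $CN$, the rates of the two chains out of any vertex differ in total by at most $C\|\nabla\hat B-\nabla B\|_\infty/\eps$. So the chains can be coupled to agree up to time $T$ w.h.p.

This covers the choice $\hat B=-1/\hat\rho_\delta$ of \cite{CGS}, where $\hat\rho_\delta$ is the density estimator with a Gaussian kernel $\psi_\delta$ of fixed bandwidth. In that case $B=-1/(\psi_\delta*\rho)$, the error is of order $n^{-1/2}$, and $n\eps^2\ge N\to\infty$.
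\end{remark}

\section{Boundary modes and implications for data clustering}\label{sec:modes}

In this section $\lambda=\infty$. A \emph{boundary mode} is a point $x_*\in\Gamma$ at which the restriction of $B$ to $\partial\M$ has a local maximum with negative definite Hessian. We fix a regular point $x_0$ whose sliding trajectory converges to $x_*$. By Remark \ref{rem:stay}, $x(t)\in\Gamma$ for all large $t$.

\subsection{Slow approach and the critical bandwidth}

The projected flow \eqref{eq:proj} approaches $x_*$ exponentially fast. Friction makes the approach algebraic.

\begin{proposition}
As $t\to\infty$ we have $|x(t)-x_*|\asymp1/t$.
\end{proposition}

\begin{proof}
Put $h=B(x_*)-B(x(t))$. For large $t$ we have $h^{1/2}\asymp|x(t)-x_*|\asymp|v_T|\asymp\theta$. By Proposition \ref{prop:friction}(i), $-\dot h=\gamma(\theta)|v_T|^2/\rho\asymp h^{3/2}$. Hence $h\asymp t^{-2}$.
\end{proof}

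The clusters are determined by $X_\infty$, and Theorem \ref{thm:limit} does not say whether different starting points reach the same vertex. We now address this question.

\begin{theorem}\label{thm:modes}
Let $\lambda=\infty$, and let $x_0$ and $x_*$ be as above.
\begin{enumerate}
\item[(i)] Suppose that $n\eps^{m+1}\to\infty$. There is a neighborhood of $x_*$, independent of $x_0$ and $n$, which w.h.p.\ contains exactly one absorbing sample point, and w.h.p.\ $X_\infty$ is that point.
\item[(ii)] Suppose that $n\eps^{m+1}\to0$, and put
\[
\theta_n:=\frac{2\pi\log\big(1/(n\eps^{m+1})\big)}{\omega_m\,\rho(x_*)\,n\eps^m}.
\]
Then $\theta(X_\infty)/\theta_n\to1$ in probability. Moreover, w.h.p.\ $|X_\infty-x_*|\asymp\theta_n$, and $\theta_n/\eps\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Multiplying $B$ by a positive constant only changes the unit of time. So we may assume that $x_*=0$, $B(0)=0$ and $\nabla B(0)=\nu(0)=-e_m$. Write $x=(\xi,x_m)$, let $b(\xi)$ be the value of $B$ at the nearby boundary point with first coordinates $\xi$, and define the depth $d$ by
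\[
B(x)=b(\xi)-d .
\]
The map $x\mapsto(\xi,d)$ is a local diffeomorphism. It takes $\M$ to $\{d\ge0\}$, and its derivative at $0$ is the identity. We work in a neighborhood where it is $2$-bi-Lipschitz, where $-b\asymp|\xi|^2$, and where $\vartheta:=|\nabla b(\xi)|\asymp|\xi|$. Note that $\theta(x)=(1+o(1))\vartheta$ as $x\to0$.

Let $O$ be the part of this neighborhood where $B>-h_0$, for a small constant $h_0$. For large $n$ the chain cannot leave $O$. By Theorem \ref{thm:limit}, w.h.p.\ it reaches a sample point of $O$. For $x\in O$ we use the notation
\[
u=|\xi|+d/\eps,\qquad h=\min(d,\eps).
\]

\emph{Step 1: absorbing vertices, and proof of (i).} We claim that
\begin{equation}\label{eq:Hlow}
H(x)\ge cN\min(1,u)\qquad\text{if }x\in O\text{ and }u\ge\eps/4 .
\end{equation}
If $|\xi|\ge\eps/8$, there is a ball of points $\xi'$ of radius $c\eps$, within $\eps/4$ of $\xi$, on which $b(\xi')\ge b(\xi)+c|\xi|\eps$. Over this ball, $W(x)$ contains all depths $d'\in[d-h/4,\,d+c|\xi|\eps)$. If $|\xi|<\eps/8$, then $d/\eps\ge u/2$ and $h\ge\eps^2/8$. In this case $|b(\xi')-b(\xi)|<h/8$ for $|\xi'-\xi|\le c\eps$, and over this ball $W(x)$ contains all depths $d'\in[d-h/4,\,d-h/8]$. This proves \eqref{eq:Hlow}.

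The set $\{u\le t\}$ has volume $C\eps t^m$ in the coordinates $(\xi,d)$, and $n\eps N^{-m}=(N\eps)^{1-m}$. So for each $c>0$,
\begin{equation}\label{eq:int}
n\int_{O\cap\{u\ge t\}}e^{-cN\min(1,u)}\,dx\le Cne^{-cN}+C(N\eps)^{1-m}e^{-cNt/2}.
\end{equation}
The first term tends to zero because $\lambda=\infty$.

If $N\eps\to\infty$, then by \eqref{eq:Hlow}, \eqref{eq:int} and the Mecke formula, w.h.p.\ all absorbing sample points in $O$ have $u<\eps/4$. This region has diameter less than $\eps$, and the sample points in $O$ almost surely have distinct values of $B$. So at most one of them is absorbing. This proves (i).

From now on $N\eps\to0$. Put $\ell=\log(1/(N\eps))$ and $r=C_1\theta_n$, where $C_1$ is a large constant. Then
\[
\ell\to\infty,\qquad r\to0,\qquad Nr\asymp\ell,\qquad r/\eps\asymp\ell e^{\ell}.
\]
For $t=r$, the last term in \eqref{eq:int} is $Ce^{(m-1)\ell-cNr/2}$, which tends to zero if $C_1$ is large. Therefore
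\begin{equation}\label{eq:traps}
\text{w.h.p.\ every absorbing sample point in $O$ has }|\xi|<r\text{ and }d<r\eps .
\end{equation}
We also take $C_1$ so large that $\vartheta\le2\theta_n$ implies $|\xi|\le r$.

\emph{Step 2: drift towards the boundary.} Let $R=R(x)=\max(|\xi|,r)$. There is a constant $C_0$, independent of $C_1$, such that $|b(\xi')-b(\xi)|\le C_0R\eps$ whenever $|\xi'-\xi|\le\eps$. Since $B$ increases, a jump raises the depth by at most $C_0R\eps$. For a constant $S\ge16C_0$, define the layer
\[
\Lambda=\{x\in O:\ d\le SR\eps\}.
\]
We shrink $O$ so that $SR\le1$ on $O$. Then $h\ge SR\eps$ on $O\setminus\Lambda$.

For $x\in O\setminus\Lambda$, consider the two cylinders
\[
\{|\xi'-\xi|\le\eps,\ d-2h\le d'\le d+h\},\qquad \{|\xi'-\xi|\le\eps/4,\ d-h/4\le d'\le d-h/8\}.
\]
The first contains $W(x)$, and on it $B\le B(x)+3h$. The second lies within $3\eps/4$ of $x$, and on it $B\ge B(x)+h/16$. Except with probability $2e^{-cNh/\eps}$, the first contains at most $CNh/\eps$ sample points and the second contains at least $cNh/\eps$.

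Outside $\Lambda$ we have $u\ge r$ and $h/\eps\ge\frac12\min(1,u)$. So by \eqref{eq:int}, for $C_1$ large, w.h.p.\ these bounds hold at all sample points of $O\setminus\Lambda$. On this event, from each such point the depth drops by at least $SR\eps/8$ with probability at least $c_2$, where $c_2\in(0,1)$ does not depend on $S$. We fix $S$ so large that
\[
\kappa:=c_2e^{-1/16}+(1-c_2)e^{2C_0/S}<1 .
\]

\emph{Step 3: returns to the layer.} Fix a sample as in Step 2, and start the chain at a sample point $x\in\Lambda$. Put $\bar R=R(x)$ and $J(x)=\lceil C_2\log(\bar R/\eps)\rceil$. For large $n$ we have $J(x)\eps\le\bar R/2$, so $R$ stays in $[\bar R/2,2\bar R]$ for $J(x)$ steps. The quantity $\exp(d/(S\bar R\eps))\ge1$ is at most $e^2$ after the first step. Each of the following steps that starts outside $\Lambda$ multiplies it by at most $\kappa$ in conditional expectation. So the probability that the chain goes on to visit $J(x)$ consecutive vertices outside $\Lambda$ is at most
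\[
e^2\kappa^{J(x)-1}\le C(\eps/\bar R)^{m+1},
\]
if $C_2$ is large. The sum of these bounds over $x\in\X\cap\Lambda$ has expectation at most
\[
Cn\int_{\R^{m-1}} R\eps\,(\eps/R)^{m+1}\,d\xi\le C\,N\eps\cdot\frac\eps r\to0 .
\]
Thus w.h.p.\ each visit to a non-absorbing sample point $x\in\Lambda$ is followed by another visit to $\Lambda$ within $J(x)$ steps.

Next apply \eqref{eq:occ} on an interval where $x(t)\in O\cap\Gamma$, recalling that w.h.p.\ $X=Y$ and $\zeta=T$. It shows that w.h.p.\ the chain visits a sample point of $\Lambda$ with $|\xi|\ge c$ during this interval. We call the first such visit the \emph{entrance}. Before the entrance the chain w.h.p.\ avoids
\[
A:=\{x\in O:\ |\xi|\le2r,\ d\le r\},
\]
because $x(t)$ stays away from $x_*$ on bounded intervals.

Consider a vertex $z$ with $|\xi|\le2r$ that is visited after the entrance. The last visit $x$ to $\Lambda$ before $z$ satisfies $R(x)\le2r+J(x)\eps$. Hence $R(x)\le4r$ and $J(x)\le C\ell$. We conclude that w.h.p.
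\begin{equation}\label{eq:recent}
\text{each such $z$ comes at most $C\ell$ steps after a visit to $\Lambda$, and has }d\le C\ell r\eps\le r^2 .
\end{equation}

\emph{Step 4: the number of steps near the mode.} By \eqref{eq:recent}, the vertices visited in $A$ lie in a set $A_0=\{x\in O: B\ge-Cr^2\}$. The expected number of sample points in $A_0$ is at most $Cnr^{m+1}\le e^{C\ell}$.

We use the classical first moment bound for increasing sequences. Consider sequences $y_0,\dots,y_k$ of sample points in $A_0$, with consecutive distances at most $\eps$ and with
\[
B(y_0)<\dots<B(y_k)\le B(y_0)+r\eps .
\]
Integrating in the coordinates $(\xi,B)$, we find that their expected number is at most
\[
e^{C\ell}\,(Cn\eps^{m-1})^k\,\frac{(r\eps)^k}{k!}\le e^{C\ell}\,\frac{(C\ell)^k}{k!}.
\]
This tends to zero for $k=\lceil C_3\ell\rceil$ with $C_3$ large. So w.h.p.\ any $k$ consecutive steps in $A_0$ increase $B$ by at least $r\eps$, and the chain visits at most
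\begin{equation}\label{eq:K}
K:=\lceil C\ell\,r/\eps\rceil\le C\ell^2e^{\ell}
\end{equation}
vertices in $A$.

For the last two steps, fix $\delta\in(0,1/4)$ and tile the $\xi$-space by cubes $D$ of side $a\eps$, with $a$ small depending on $\delta$. The analogue of \eqref{eq:wedge} is the identity $\int_{|w|\le1}(w_1)_+\,dw=\omega_m/(2\pi)$ in $\R^{m-1}$. Since $\eps=o(\theta_n)$, it gives, uniformly for $\vartheta\asymp\theta_n$,
\begin{equation}\label{eq:thin}
n\rho(0)\int_{|\xi'-\xi|\le\eps}\big(b(\xi')-b(\xi)\big)_+\,d\xi'=(1+o(1))\,\frac{\vartheta}{\theta_n}\,\ell .
\end{equation}
On $A$, the Jacobian and the bi-Lipschitz constant of our coordinates are $1+o(1)$.

\emph{Step 5: the chain does not stop early.} For each cube $D$ that meets $\{|\xi|\le r,\ \vartheta\ge(1+\delta)\theta_n\}$, put
\[
U_D=\{(\xi',d'):\ |\xi'-\xi|\le(1-a)\eps\ \text{ and }\ 0\le d'<b(\xi')-b(\xi)\ \text{ for all }\xi\in D\}.
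\]
By \eqref{eq:thin}, for small $a$ the set $U_D$ contains no sample point with probability at most $e^{-(1+\delta/2)\ell}$. If $x$ has $\xi\in D$ and $d<r\eps$, then every point of $U_D$ is higher than $x$ and at distance less than $\eps$ from it.

In view of \eqref{eq:traps} and \eqref{eq:K}, the event $\vartheta(X_\infty)\ge(1+\delta)\theta_n$ therefore implies, up to probability $o(1)$, that some $U_D$ without sample points is seen. By Lemma \ref{lem:seen}, this has probability at most $C\ell^2e^{-\delta\ell/2}\to0$.

\emph{Step 6: the chain does not go further.} Let $E$ be the event that the chain reaches $\{\vartheta<(1-2\delta)\theta_n\}$ after the entrance, and let
\[
\Sigma=\{\xi:\ (1-2\delta)\theta_n\le\vartheta\le(1-\delta)\theta_n\}.
\]
Each step changes $\vartheta$ by at most $C\eps$. On $E$, by \eqref{eq:recent}, the values of $\vartheta$ at the visits to $\Lambda$ are $C\ell\eps$-dense in $[(1-2\delta)\theta_n,(1-\delta)\theta_n]$. Hence the chain visits $\Lambda$ over at least $c\theta_n/(\ell\eps)\ge ce^\ell$ different cubes that meet $\Sigma$.

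For a cube $D$ that meets $\Sigma$, with center $\xi_D$, put
\[
U_D'=\Big\{(\xi',d'):\ \Big|\xi'-\xi_D-\frac\eps2\,\frac{\nabla b(\xi_D)}{|\nabla b(\xi_D)|}\Big|\le\frac\eps8,\quad 0\le d'\le a\theta_n\eps\Big\}.
\]
If $a$ is small, then for $x\in\Lambda$ over $D$ and $y\in U_D'$ we have
\begin{equation}\label{eq:target}
|y-x|\le\tfrac34\eps,\qquad B(y)-B(x)\ge c\,\theta_n\eps,\qquad H(y)\le(1-\delta/2)\ell .
\end{equation}
The last bound follows from \eqref{eq:thin}, since the positive depth of $y$ adds at most $Ca\ell$ to $H(y)$.

The set $U'_D$ contains no sample point with probability at most $e^{-c\ell}$. By Lemma \ref{lem:seen} and \eqref{eq:K}, the expected number of such sets that are seen is $o(e^\ell)$. Also, for $x\in\Lambda\cap A$ we have $H(x)\le C\ell$, and $B\le B(x)+Cr\eps$ on $W(x)$. The expected number of sample points in $\Lambda\cap A$ is at most $e^{C\ell}$. So by Chernoff's bound and the Mecke formula, w.h.p.\ each of them has at most $C'\ell$ higher neighbors.

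Call a vertex \emph{favorable} if, given the sample, its next step lands in $\{H\le(1-\delta/2)\ell\}$ with probability at least $c/\ell$. By \eqref{eq:target} and the last bound, a sample point of $\Lambda$ over $D$ is favorable whenever $U_D'$ contains a sample point. Thus on $E$, up to probability $o(1)$, the chain visits at least $ce^\ell$ favorable vertices. By the Markov property and comparison with a binomial variable, again up to probability $o(1)$, at least $c'e^\ell/\ell$ of these visits are followed by a step into $\{H\le(1-\delta/2)\ell\}$. Then
\[
\sum_{k\ge1}e^{-H(Z_k)}\ge c'\,e^{\delta\ell/2}/\ell\to\infty ,
\]
and Lemma \ref{lem:delete} gives $\Prob(E)\to0$.

Steps 5 and 6 show that $\vartheta(X_\infty)/\theta_n\to1$ in probability. Together with \eqref{eq:traps}, this proves (ii).
\end{proof}

\subsection{Splitting of clusters}

\begin{corollary}\label{cor:split}
Let $m=2$ and $\lambda=\infty$. Consider two regular points whose trajectories approach the same boundary mode from opposite sides, and run a chain from each of them on the same sample. If $n\eps^3\to\infty$, then w.h.p.\ the chains end at the same vertex. If $n\eps^3\to0$, then w.h.p.\ they end at vertices that are at least $c\theta_n/\eps\to\infty$ hops apart.
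\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:modes}(i). For the second, Step 6 shows that after the entrance each chain w.h.p.\ keeps $|\xi|\ge c\theta_n$. The steps have length at most $\eps=o(\theta_n)$, so $\xi$ keeps its sign.
\end{proof}

\begin{remark}
This effect is specific to the boundary. Near an interior maximum of $B$ with negative definite Hessian, we have $H(x)\ge cN$ at all points at distance at least $\eps/4$ from the maximum. The argument of Step 1 then gives a single absorbing vertex whenever $\lambda=\infty$. A boundary mode thus raises the required bandwidth from about $(\log n/n)^{1/m}$ to $n^{-1/(m+1)}$, although no density estimation is involved. By Corollary \ref{cor:split}, merging cluster centers that are a bounded number of hops apart, a post-processing step used in \cite{ACQ}, does not repair the split.
\end{remark}

\section{An example}\label{sec:example}

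Let $\M$ be the unit disk, $\rho=1/\pi$ and $B(x)=\pi x_1$, so that $v=(1,0)$ and $\theta_\lambda=2\pi/\lambda$. An interior point $(x_1,x_2)$ with $x_2\ne0$ is regular. It moves horizontally, lands on the circle at the polar angle $\varphi=\arcsin x_2$, and then slides according to
\[
\dot\varphi=-\gamma(|\varphi|)\sin\varphi .
\]
The projected flow would give $\dot\varphi=-\sin\varphi$ and a single cluster with center $(1,0)$. Graph mean shift has three regimes.

\begin{enumerate}
\item[I.] If $n\eps^2/\log(1/\eps)\to\lambda\in(2,\infty)$, the final polar angle converges to
\[
\operatorname{sign}(x_2)\,\min\big(|\arcsin x_2|,\ 2\pi/\lambda\big).
\]
The cluster centers fill a whole arc of the circle.
\item[II.] If $\lambda=\infty$ and $n\eps^3\to0$, the final polar angle is
\[
\operatorname{sign}(x_2)\,(2\pi+o(1))\,\frac{\log(1/(n\eps^3))}{n\eps^2}
\]
in probability. Points of the upper and lower half disks are assigned to different centers.
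\item[III.] If $n\eps^3\to\infty$, any two such points are w.h.p.\ assigned to the same center. Even then, the limiting dynamics approaches it only at the rate $1/t$.
\end{enumerate}

\begin{remark}
Our results concern pure mean shift, that is, $\beta=1$ in the Fokker-Planck interpolation of \cite{CGS}, with a compactly supported kernel. The experiments in \cite{CGS} indicate that a little diffusion releases trapped mass. We have not determined how much diffusion is needed to remove static or kinetic friction. We also leave open the critical case $n\eps^{m+1}\asymp1$, and the number of pieces into which a cluster breaks when $m\ge3$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACQ} E.~Arias-Castro, E.~Coda, and W.~Qiao. Graph Max Shift: a hill-climbing method for graph clustering. arXiv:2411.18794.

\bibitem{Bor} C.~Bordenave. Navigation on a Poisson point process. \emph{Ann. Appl. Probab.}, 18(2):708--746, 2008.

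\bibitem{CSW} J.~A. Carrillo, D.~Slep\v{c}ev, and L.~Wu. Nonlocal-interaction equations on uniformly prox-regular sets. \emph{Discrete Contin. Dyn. Syst.}, 36(3):1209--1247, 2016.

\bibitem{CGS} K.~Craig, N.~Garc\'ia Trillos, and D.~Slep\v{c}ev. Clustering dynamics on graphs: from spectral clustering to mean shift through Fokker-Planck interpolation. arXiv:2108.08687.

\bibitem{EHS} A.~Esposito, G.~Heinze, and A.~Schlichting. Graph-to-local limit for the nonlocal interaction equation. arXiv:2306.03475.

\bibitem{EPSS} A.~Esposito, F.~S. Patacchini, A.~Schlichting, and D.~Slep\v{c}ev. Nonlocal-interaction equation on graphs: gradient flow structure and continuum limit. arXiv:1912.09834.

\bibitem{FMM} G.~Fayolle, V.~A. Malyshev, and M.~V. Menshikov. \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{Fil} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

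\bibitem{FH} K.~Fukunaga and L.~Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Trans. Inform. Theory}, 21(1):32--40, 1975.

\bibitem{HK} P.~J. Hunt and T.~G. Kurtz. Large loss networks. \emph{Stochastic Process. Appl.}, 53(2):363--378, 1994.

\bibitem{Kur} T.~G. Kurtz. Averaging for martingale problems and stochastic approximation. In \emph{Applied Stochastic Analysis}, Lecture Notes in Control and Information Sciences 177, pages 186--209. Springer, 1992.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LS} P.-L. Lions and A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. \emph{Comm. Pure Appl. Math.}, 37(4):511--537, 1984.

\bibitem{Wan} P.-J. Wan, C.-W. Yi, L.~Wang, F.~Yao, and X.~Jia. Asymptotic critical transmission radii for greedy forward routing in wireless ad hoc networks. \emph{IEEE Trans. Commun.}, 57(5), 2009.

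\end{thebibliography}

\end{document}
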